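\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\ph{\varphi}
\def\e{\varepsilon}
\def\ii{\mathrm{i}}
\def\dint{\mathrm{d}}
\def\one{\mathbf{1}}
\def\bX{\mathbf{X}}
\def\bG{\mathbf{G}}
\def\bP{\mathbf{P}}

\title[A phase transition for Gamma limits on a L\'evy chaos]{A phase transition in the four moments theorem\\ for Gamma limits on a L\'evy chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider multiple integrals of a fixed order $q\ge2$ with respect to a homogeneous completely random measure with finite fourth moment. We ask whether convergence of their first four moments to those of a centred Gamma law implies convergence in distribution. This is known to be true for Gaussian and false for Poisson measures. We show that the answer is governed by the cumulant ratio $\rho=\kappa_2\kappa_4/\kappa_3^2$ of the measure. There is a constant $\rho_q$ such that the implication always holds if $\rho>\rho_q$, and fails for some Gamma laws if $\rho<\rho_q$. One has $\rho_2=\sqrt{3/2}$ and $(3/2)^{1/q}\le\rho_q\le1+1/(2q)$. For even $q$ and non-negative kernels the threshold is exactly $(3/2)^{1/q}$. In particular, up to scaling, the Poisson measure is the only one for which the implication fails in every order. For $\rho>\rho_q$ we also obtain a four moments theorem for Wishart limits. We give applications to homogeneous sums and randomly weighted $U$-statistics.
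\end{abstract}

\maketitle

\section{Introduction}

On a Gaussian chaos of fixed order, very few moments can decide convergence in distribution. Nualart and Peccati \cite{NuP} proved that the second and the fourth moment suffice for a normal limit. Nourdin and Peccati \cite{NP} showed that the first four moments suffice for a centred Gamma limit. The normal theorem holds on every Poisson chaos as well, as D\"obler and Peccati \cite{DP} have shown.

The Gamma theorem does not carry over. After the contraction criteria of Peccati and Th\"ale \cite{PT}, Fissler and Th\"ale \cite{FT,FTe} proved it for Poisson integrals of orders two and four under side conditions on the kernels, and asked for a result in all orders. D\"obler and Peccati \cite{DP} covered all orders, at the price of an additional condition on the add-one cost. Recently, Milesis and Zheng \cite{MZ} showed that this condition cannot be dropped. So the two completely random measures that are compared in \cite{FT} behave in opposite ways. This leaves open which of them is typical, and what property of the measure makes the difference.

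We answer these questions for homogeneous completely random measures $\ph$ with finite fourth moment, that is, for L\'evy noises. Let $\kappa_2,\kappa_3,\kappa_4$ be the cumulants of $\ph(B)$. The ratio $\rho(\ph)=\kappa_2\kappa_4/\kappa_3^2\in[1,\infty]$ does not depend on $B$, and it equals one only for multiples of a Poisson measure. Our main result, Theorem \ref{thm:main}, provides for each $q\ge2$ a critical constant
\[
(3/2)^{1/q}\le\rho_q\le1+\frac1{2q}\,.
\]
If $\rho(\ph)>\rho_q$, the four moments theorem holds on the chaos of order $q$, with no condition on the sign of the kernels, on their contractions or on the add-one cost. If $\rho(\ph)<\rho_q$, it fails. Since $\rho_q\to1$, every noise other than the Poisson one obeys the theorem in all sufficiently high orders. We find $\rho_2=\sqrt{3/2}$, and this is also the exact threshold for the theorem to hold in all orders $q\ge2$ at once. For even $q$ and non-negative kernels the threshold is exactly $(3/2)^{1/q}$. We do not determine $\rho_q$ for $q\ge3$, and we do not treat the boundary case $\rho(\ph)=\rho_q$.

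The proof compares $\ph$ with two-valued variables having the same first three moments. For those, the spectral method of Ledoux \cite{Led} and Azmoodeh, Campese and Poly \cite{ACP}, adapted to discrete settings in \cite{DK,DP}, writes the relevant combination of moments as a sum of squares minus a jump term. Returning to $\ph$ increases the fourth moment by at least a multiple of the same jump term. This comes from an expansion like the one that Nourdin, Peccati, Poly and Simone \cite{NPPS} carried out around the Gaussian law in their study of kurtosis thresholds for normal limits. The negative term carries a factor $1/q$ and the gain does not.

We apply the method to homogeneous sums in skewed variables. We also remove the restrictions on order and sign from the Gamma universality of Poisson homogeneous sums proved in \cite{FT}, and show that the accompanying moment criterion has a threshold in the intensity. Finally, we obtain a non-central de Jong theorem for randomly weighted $U$-statistics, which needs no Lindeberg condition if the weights are sufficiently dispersed.

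Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:main} recalls the Gaussian and the Poisson case and states our results. The applications are in Section \ref{sec:appl} and the main proofs in Section \ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

For background on the objects of this section we refer to \cite{PTaq}.

\subsection{Completely random measures}

Let $\mu$ be Lebesgue measure on $\RR_+$. By a \emph{noise} we mean a completely random measure $\ph=\{\ph(B)\colon\mu(B)<\infty\}$ with
\[
\EE[e^{\ii t\ph(B)}]=\exp\Big(\mu(B)\int_\RR\frac{e^{\ii tx}-1-\ii tx}{x^2}\,K(\dint x)\Big),
\]
where $K$ is a probability measure with finite second moment, and the integrand is $-t^2/2$ at $x=0$. These are the increments of the centred L\'evy processes with unit variance and finite fourth moment. Put $\gamma_2=1$, $\gamma_3=\int x\,K(\dint x)$ and $\gamma_4=\int x^2K(\dint x)$. The $j$th cumulant of $\ph(B)$ is $\gamma_j\mu(B)$, and we define
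\[
\rho(\ph)=\gamma_4/\gamma_3^2\,,\qquad\text{with }\rho(\ph)=\infty\text{ if }\gamma_3=0\,.
\]
The Gaussian measure $G$ corresponds to $K=\delta_0$. Always $\rho(\ph)\ge1$. Equality means that $K=\delta_x$ for some $x\ne0$, so that $\ph$ is a multiple of a compensated Poisson measure.

A Polish space with a non-atomic $\sigma$-finite measure is isomorphic, up to null sets, to an interval of $\RR_+$. Hence our positive results hold on all such spaces, and the control measure may vary along a sequence.

\subsection{Multiple stochastic integrals and contractions}

Let $L^2_s(\mu^q)$ be the space of symmetric square-integrable kernels, with norm $\|\cdot\|$. The multiple integral $I_q^\ph$ is the continuous linear map on this space that sends the symmetrization of $\one_{B_1\times\dots\times B_q}$ to $\ph(B_1)\cdots\ph(B_q)$ for disjoint sets $B_j$ of finite measure. It satisfies $\EE[I_q^\ph(f)^2]=q!\|f\|^2$. We write
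\[
W_q^\ph=\{I_q^\ph(f)\colon f\in L_s^2(\mu^q)\}\cap L^4(\PP)\,.
\]
A kernel is \emph{elementary} if it has bounded support, is constant on the cubes $B_1\times\dots\times B_q$ of some dyadic grid, and vanishes on those cubes in which two of the $B_j$ coincide. Elementary kernels are dense in $L_s^2(\mu^q)$.

For $0\le\ell\le r\le q$, the contraction $f\star_r^\ell f$ is obtained from $f\otimes f$ by identifying $r$ variables of the two factors and integrating out $\ell$ of them. Its symmetrization is $f\,\widetilde\star_r^\ell f$. Put
\[
N(f)=\max_{0\le\ell<q}\|f\star_q^\ell f\|\in[0,\infty]\,.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:contr}
\|f\star_r^rf\|\le\|f\|^2\,,\qquad\|f\star_r^\ell f\|\le\|f\star_q^{q-r+\ell}f\|\le N(f)\quad\text{for }\ell<r\,.
\end{equation}

\subsection{Homogeneous sums}

A \emph{form} of order $q$ is a polynomial $Q(x)=\sum_{|S|=q}a_Sx^S$ in finitely many variables, where $x^S=\prod_{i\in S}x_i$. We write $\partial_T=\prod_{i\in T}\partial_i$. A sequence $\bX=\{X_i\colon i\ge1\}$ is \emph{standardized} if the $X_i$ are independent and centred, with unit variance and finite fourth moment. We then put
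\[
s_i=\EE[X_i^3]\,,\qquad m_i=\EE[X_i^4]\,,\qquad b_i=m_i-1-s_i^2=\EE[(X_i^2-s_iX_i-1)^2]\,.
\]
All values $s_i\in\RR$ and $b_i\ge0$ occur, and $b_i=0$ if and only if $X_i$ takes two values. We call $Q(\bX)$ a \emph{homogeneous sum}. If $f$ is elementary, on a grid of intervals $B_i$ of length $\e$, then $I_q^\ph(f)=Q(\bX)$ with
\begin{equation}\label{eq:cells}
X_i=\e^{-1/2}\ph(B_i)\,,\qquad s_i=\gamma_3\e^{-1/2}\,,\qquad m_i=3+\gamma_4\e^{-1}\,,\qquad a_S=q!\,\e^{q/2}f_S\,.
\end{equation}
Here $f_S$ is the value of $f$ on the cube $\prod_{i\in S}B_i$.

\subsection{The centred Gamma law}

For $\nu>0$, the centred Gamma law $\overline\Gamma_\nu$ has characteristic function $\psi_\nu(t)=e^{-\ii\nu t}(1-2\ii t)^{-\nu/2}$ and support $[-\nu,\infty)$. Its cumulants of orders two, three and four are $2\nu$, $8\nu$ and $48\nu$. For a centred random variable $F$ with cumulants $\kappa_j(F)$ we put
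\[
\Delta(F)=\kappa_4(F)-12\kappa_3(F)+24\kappa_2(F)\,,
\]
which vanishes for all centred Gamma laws. We shall consider sequences with the normalization
\begin{equation}\label{eq:norm}
\lim_{n\to\infty}\EE[F_n^2]=2\nu\,.
\end{equation}
For these, $\Delta(F_n)\to0$ is the same as the moment condition
\begin{equation}\label{eq:mom}
\lim_{n\to\infty}\big(\EE[F_n^4]-12\EE[F_n^3]\big)=12\nu^2-48\nu\,.
\end{equation}

\section{Four moments theorems}\label{sec:main}

Throughout, $Y$ has law $\overline\Gamma_\nu$. We say that \emph{the four moments theorem holds on $W_q^\ph$} if, for every $\nu>0$, every sequence in $W_q^\ph$ satisfying \eqref{eq:norm} and \eqref{eq:mom} converges in distribution to $Y$.

\subsection{The Gaussian and the Poisson chaos}

We begin with the two known cases.

\begin{theorem}[see Theorem 1.2 in \cite{NP}]\label{thm:NP}
Let $q\ge2$ be even and let $F_n=I_q^G(f_n)$ satisfy \eqref{eq:norm}. Then the following assertions are equivalent:
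\begin{enumerate}[\rm(i)]
\item $F_n$ converges in distribution to $Y$;
\item the moment condition \eqref{eq:mom} holds;
\item $\|f_n\star_r^rf_n\|\to0$ for $r\in\{1,\dots,q-1\}\setminus\{q/2\}$, and $\|f_n\,\widetilde\star_{q/2}^{q/2}f_n-c_qf_n\|\to0$, where $c_q=4\big/\big((q/2)!\binom q{q/2}^2\big)$.
\end{enumerate}
\end{theorem}

For a compensated Poisson measure $\hat\eta$, let $D_zF$ be the change of $F$ caused by adding a point at $z$.

\begin{theorem}[see Theorem 1.7 in \cite{DP} and Theorems 1.2 and 1.4 in \cite{MZ}]
Let $F_n\in W_q^{\hat\eta}$ have variance $2\nu$ and satisfy \eqref{eq:mom}. If also $\int\EE[(D_zF_n)^4]\,\mu(\dint z)\to0$, then $F_n$ converges in distribution to $Y$. On the other hand, for every $\nu>0$ some double Poisson integral has the same first four moments as $Y$ and a different law.
\end{theorem}

\subsection{The chaos of a general noise}

The following is our main result.

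\begin{theorem}[Phase transition]\label{thm:main}
For every integer $q\ge2$ there is a number $\rho_q$, where
\begin{equation}\label{eq:window}
(3/2)^{1/q}\le\rho_q\le1+\frac1{2q}\qquad\text{and}\qquad\rho_2=\sqrt{3/2}\,,
\end{equation}
such that the following holds for every non-Gaussian noise $\ph$.
\begin{enumerate}[\rm(a)]
\item Suppose that $\rho(\ph)>\rho_q$. Fix $\nu>0$ and let $F_n=I_q^\ph(f_n)\in W_q^\ph$ satisfy \eqref{eq:norm}. Then the following assertions are equivalent:
\begin{enumerate}[\rm(i)]
\item $F_n$ converges in distribution to $Y$, and $\{F_n^4\colon n\ge1\}$ is uniformly integrable;
\item the moment condition \eqref{eq:mom} holds;
\item $q$ is even, $N(f_n)\to0$, and the kernels satisfy condition {\rm(iii)} of Theorem \ref{thm:NP}.
\end{enumerate}
Moreover, every $F\in W_q^\ph$ with variance $2\nu$ satisfies $\Delta(F)\ge0$ and
\begin{equation}\label{eq:rate}
\big|\EE[e^{\ii tF}]-\psi_\nu(t)\big|\le C\big(t^2\Delta(F)^{1/2}+t^4\Delta(F)\big)\,,\qquad t\in\RR\,,
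\end{equation}
where $C$ depends only on $q$ and $\rho(\ph)$.
\item Suppose that $\rho(\ph)<\rho_q$. Then for every sufficiently large $\nu$ there is a sequence in $W_q^\ph$ with uniformly integrable fourth powers whose first four moments converge to those of $Y$, but which converges in distribution to a law other than $\overline\Gamma_\nu$. If $\rho(\ph)^q<3/2$, such a sequence exists for every $\nu>0$.
\end{enumerate}
\end{theorem}

By \eqref{eq:contr}, for even $q$ assertion (iii) is the contraction condition of \cite[Theorem 3.5]{FT}. Thus the equivalence sought there holds above the threshold, in all orders and without side conditions. Since $1+1/(2q)\le7/6<\sqrt{3/2}$ for $q\ge3$, Theorem \ref{thm:main} has the following consequence.

\begin{corollary}
Let $\ph$ be a non-Gaussian noise.
\begin{enumerate}[\rm(a)]
\item If $\rho(\ph)>\sqrt{3/2}$, the four moments theorem holds on $W_q^\ph$ for all $q\ge2$. If $\rho(\ph)<\sqrt{3/2}$, it fails on $W_2^\ph$.
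\item If $\ph$ is a multiple of a compensated Poisson measure, the four moments theorem fails for all $q\ge2$. Otherwise it holds for all $q\ge2$ with $2q(\rho(\ph)-1)>1$.
\end{enumerate}
\end{corollary}

\begin{remark}
Symmetric noises have $\rho=\infty$, the inverse Gaussian noise has $\rho=5/3$, and the Gamma noise has $\rho=3/2$. For these the theorem holds in all orders $q\ge2$. For independent $\hat\eta$ and $G$, the noise $(\hat\eta+\sigma G)/\sqrt{1+\sigma^2}$ has $\rho=1+\sigma^2$. So a Gaussian perturbation of variance $\sigma^2>1/(2q)$ restores the theorem in order $q$, while one of variance $\sigma^2<(3/2)^{1/q}-1$ does not.
\end{remark}

\begin{remark}
For odd $q$, part (a) says that \eqref{eq:norm} and \eqref{eq:mom} are incompatible, as they are on a Gaussian chaos. For even $q$ and integer $\nu$ they can be met for every noise. Let the $M_{j,k}$ be products of $q/2$ increments of $\ph$, all taken over disjoint unit intervals. Then $n^{-1}\sum_{j\le\nu}\sum_{k\ne l\le n}M_{j,k}M_{j,l}$ satisfies both conditions, by the formulae \eqref{eq:quadratic} below.
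\end{remark}

Under a sign condition we can identify the threshold in every even order.

\begin{theorem}[Non-negative kernels]\label{thm:sign}
Let $q\ge2$ be even and let $\ph$ be a non-Gaussian noise. If $\rho(\ph)^q>3/2$, the conclusions of Theorem \ref{thm:main}{\rm(a)} hold for integrals with non-negative kernels. If $\rho(\ph)^q<3/2$, the sequences in Theorem \ref{thm:main}{\rm(b)} can be chosen with non-negative kernels, for every $\nu>0$.
\end{theorem}

The constant $\rho_q$ also serves for matrix-valued limits. For integers $d,\nu\ge1$ and independent standard Gaussian vectors $g_k$ in $\RR^d$, consider the centred Wishart matrix $\mathbf Y=\sum_{k=1}^\nu(g_kg_k^{\mathsf T}-I_d)$.

\begin{theorem}[Wishart limits]\label{thm:wishart}
Let $q\ge2$ and let $\ph$ be a noise with $\rho(\ph)>\rho_q$. Let $\mathbf F_n$ be symmetric $d\times d$ matrices with entries in $W_q^\ph$. If the joint moments of the entries up to order four converge to those of $\mathbf Y$, then $\mathbf F_n$ converges in distribution to $\mathbf Y$.
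\end{theorem}

The proof passes through vectors of independent Gamma variables. On a Gaussian chaos such limits were studied by Nourdin and Rosi\'nski \cite{NR}.

\section{Application to homogeneous sums and $U$-statistics}\label{sec:appl}

\subsection{Homogeneous sums}

Let $\bG$ be a sequence of independent standard Gaussian variables, and let $\tau(Q)=\max_i\sum_{S\ni i}a_S^2$ be the maximal influence of a form. We use two known facts about forms $Q_n$ of a fixed order $q\ge2$ with $\EE[Q_n(\bG)^2]\to2\nu$, and standardized sequences $\bX$ with $\sup_im_i<\infty$.
\begin{itemize}
\item[(U1)] If $\tau(Q_n)\to0$, then the Kolmogorov distance between $Q_n(\bX)$ and $Q_n(\bG)$ tends to zero \cite[Theorem 2.1]{MOO}.
\item[(U2)] If $Q_n(\bG)$ converges in distribution to $Y$, which forces $q$ to be even, then so does $Q_n(\bX)$; see \cite{NPR} and \cite[Theorem 4.5]{FT}.
\end{itemize}
The next result is known for identically distributed variables with $s_i=0$ and $m_i\ge3$, see \cite{NPPS,Sim}. Our condition holds, for all large $q$, for any common law with finite fourth moment that is not concentrated on two points.

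\begin{theorem}\label{thm:sums}
Let $q\ge2$ and let $\bX$ be standardized, with
\[
\sup_im_i<\infty\qquad\text{and}\qquad\inf_i\Big(b_i-\frac{4+s_i^2}{2q}\Big)>0\,.
\]
Suppose that the homogeneous sums $Q_n(\bX)$ of order $q$ satisfy \eqref{eq:norm} and \eqref{eq:mom}. Then $\tau(Q_n)\to0$, and both $Q_n(\bX)$ and $Q_n(\bG)$ converge in distribution to $Y$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:expansion}(b) with $b_i'=(4+s_i^2)/(2q)$. By Lemma \ref{lem:spectral}, $\Delta(Q_n(\bX'))\ge0$. Hence the quantity $\Lambda(Q_n)$ defined in \eqref{eq:Lambda} tends to zero, and so does $\tau(Q_n)\le\Lambda(Q_n)^{1/2}$. Proposition \ref{prop:cf} and (U1) give the claim.
\end{proof}

Now let $\bP$ consist of independent variables $P_i=(\mathrm{Po}(\lambda_i)-\lambda_i)/\sqrt{\lambda_i}$, where $\alpha=\inf_i\lambda_i>0$. The equivalences below are the subject of \cite[Theorem 4.6]{FT}, where $q\in\{2,4\}$ and the kernels satisfy side conditions.

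\begin{theorem}[Gamma universality of Poisson homogeneous sums]
Let $q\ge2$ and let the homogeneous sums $Q_n(\bP)$ of order $q$ satisfy \eqref{eq:norm}.
\begin{enumerate}[\rm(a)]
\item $Q_n(\bP)$ converges in distribution to $Y$ if and only if $Q_n(\bG)$ does.
\item If $\alpha>1/(4(q-1))$, this is equivalent to the moment condition \eqref{eq:mom} for $Q_n(\bP)$.
\item If all $\lambda_i$ equal some $\lambda\le1/(8q)$, the equivalence in {\rm(b)} fails for some $\nu$ and some $Q_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each moment of $P_i$ is bounded uniformly in $i$. Hence all $L^p$-norms, $2\le p<\infty$, are equivalent on homogeneous sums in $\bP$ of a fixed order \cite[Lemma 4.2]{NPR}.

(a) By (U1) and (U2) it suffices to show that convergence of $Q_n(\bP)$ to $Y$ forces $\tau(Q_n)\to0$. Otherwise, along a subsequence, $Q_n(\bP)=A_n+B_nP_{i_n}$, where $(A_n,B_n)$ is independent of $P_{i_n}$ and $\inf_n\EE[B_n^2]>0$. The variable $B_n$ is a homogeneous sum of order $q-1\ge1$, so it is centred and has bounded kurtosis. The Paley--Zygmund inequality, applied to its negative part, gives $\PP(B_n\le-c)\ge c$ for some $c>0$. Choose $M$ with $\PP(A_n>M)\le c/2$ for all $n$. Then for every $L>0$,
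\[
\PP\big(Q_n(\bP)\le M-cL\big)\ge\frac c2\,\inf_i\PP(P_i\ge L)\,.
\]
The infimum is positive, because $\alpha>0$ and by the central limit theorem for large $\lambda_i$. For large $L$ this contradicts $Y\ge-\nu$.

(b) The equivalence of norms shows that \eqref{eq:mom} is necessary. It is sufficient by Theorem \ref{thm:sums}, since $b_i=2$ and $s_i^2=1/\lambda_i$.

(c) For $H=P_1\cdots P_q$ one has $\kappa_2\kappa_4/\kappa_3^2\le(1+3\lambda)^q\le e^{3/8}<3/2$. Scale $H$ so that $\kappa_4(H)=6\kappa_3(H)$, and put $\nu=\kappa_3(H)/8$. Then $\kappa_2(H)<2\nu$. Add to $H$ a sum of $n$ monomials in disjoint sets of fresh variables, with equal coefficients and total variance $2\nu-\kappa_2(H)$. The result satisfies \eqref{eq:norm} and \eqref{eq:mom}. Its limit has a Gaussian convolution factor, so it is not bounded from below.
\end{proof}

\subsection{$U$-statistics}

Let $V_1,V_2,\dots$ be i.i.d.\ random vectors with a density. Let $w,w_1,w_2,\dots$ be i.i.d.\ weights with $\EE[w^2]=1$ and $\EE[w^4]<\infty$, and let $N_n$ be Poisson with mean $n$, all independent. Let the kernels $h_n$ be symmetric, square-integrable and completely degenerate, that is, $\EE[h_n(V_1,v_2,\dots,v_q)]=0$ almost everywhere. Define
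\[
U_n=\sum_{1\le i_1<\dots<i_q\le N_n}h_n(V_{i_1},\dots,V_{i_q})\,w_{i_1}\cdots w_{i_q}\,,
\]
and let $\hat U_n$ be the same sum with $n$ in place of $N_n$. The non-central versions of de Jong's theorem \cite{dJ} in \cite{DPGamma,FT,PT} require a negligibility condition besides the moment condition. With sufficiently dispersed weights none is needed.

\begin{theorem}
Let $q\ge2$ and suppose that $\EE[w^4]>\rho_q\,\EE[w^3]^2$. If the $U_n$ have finite fourth moments and satisfy \eqref{eq:norm} and \eqref{eq:mom}, then $U_n$ and $\hat U_n$ converge in distribution to $Y$.
\end{theorem}

\begin{proof}
The compensated version $\ph_n$ of $\sum_{i\le N_n}w_i\delta_{V_i}$ is a noise with $K(\dint x)=x^2\,\PP(w\in\dint x)$, whose control measure is $n$ times the law of $V_1$. Complete degeneracy makes all compensators vanish, so $U_n=I_q^{\ph_n}(h_n)/q!$, and Theorem \ref{thm:main}(a) applies. The summands are orthogonal, whence
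\[
\EE[(U_n-\hat U_n)^2]=\frac{q!}{n^q}\,\EE\bigg|\binom{N_n}q-\binom nq\bigg|\;\EE[U_n^2]\longrightarrow0\,.\qedhere
\]
\end{proof}

For example, exponential weights have $\EE[w^4]/\EE[w^3]^2=4/3$, so they qualify in all orders $q\ge2$.

\section{Proof of Theorems \ref{thm:main}, \ref{thm:sign} and \ref{thm:wishart}}\label{sec:proof}

\subsection{Strategy of the proof}

We first work with homogeneous sums, with constants that do not depend on the laws of the variables. This matters because the moments in \eqref{eq:cells} diverge as the grid is refined. Proposition \ref{prop:cf} bounds the distance to the Gamma law in terms of $\Delta$ and a jump term $\Lambda$. Lemma \ref{lem:expansion} shows that $\Delta$ controls $\Lambda$, provided that $\Delta$ is still non-negative when the fourth moments are lowered a little. We therefore define $\rho_q$ as the smallest ratio at which $\Delta$ is always non-negative. Lemma \ref{lem:approx} transfers the estimates to arbitrary kernels. Below $\rho_q$, an integral with negative $\Delta$ is completed to a counterexample by adding independent terms.

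\subsection{Preparatory steps}

Fix a standardized sequence $\bX$. Let $\xi$ be the standardized sequence with the same third moments and with all $b_i=0$, so that $\xi_i^2=1+s_i\xi_i$. For a form $Q$ of order $q$, the first three moments of $Q(\bX)$ and $Q(\xi)$ agree. Put
\begin{equation}\label{eq:Lambda}
\Lambda(Q)=\sum_i(m_i+3)\,\EE[\partial_iQ(\bX)^4]\,.
\end{equation}
The first lemma is an analogue of \cite[Proposition 3.1]{NPPS}, with $\xi$ in place of a Gaussian sequence.

\begin{lemma}\label{lem:expansion}
Let $Q$ be a form of order $q$.
\begin{enumerate}[\rm(a)]
\item With $b^T=\prod_{i\in T}b_i$, one has $\EE[Q(\bX)^4]=\sum_Tb^T\,\EE[\partial_TQ(\xi)^4]$. In particular, for fixed third moments, $\EE[Q(\bX)^4]$ is non-decreasing in each $b_i$.
\item Let $c>0$ and let $\bX'$ be standardized with $s_i'=s_i$ and $b_i'\le b_i-c(m_i+3)$ for all $i$. Then
\[
\Delta(Q(\bX))\ge\Delta(Q(\bX'))+\frac cq\,\Lambda(Q)\,.
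\]
\end{enumerate}
\end{lemma}

\begin{proof}
For real $A$ and $B$ we have $\EE[(A+BX_i)^4]=\EE[(A+B\xi_i)^4]+b_iB^4$. Applying this to one variable after the other gives (a).

For each $i\in T$ we have $b^T-(b')^T\ge(b_i-b_i')\,b^{T\setminus\{i\}}$. Only sets with $|T|\le q$ contribute in (a), and for these, averaging over $i$ gives
\[
b^T-(b')^T\ge\frac cq\sum_{i\in T}(m_i+3)\,b^{T\setminus\{i\}}\,.
\]
Multiply by $\EE[\partial_TQ(\xi)^4]$, sum over $T$, and use (a) for $Q$ and for each $\partial_iQ$. This yields $\EE[Q(\bX)^4]-\EE[Q(\bX')^4]\ge(c/q)\Lambda(Q)$, which is (b).
\end{proof}

We need an integration by parts formula for $\xi_i$. This variable takes the values $x_\pm=(s_i\pm h_i)/2$, where $h_i^2=4+s_i^2$, with probabilities $\mp x_\mp/h_i$. For any function $u$ it follows that
\[
\EE[\xi_iu(\xi_i)]=\frac{u(x_+)-u(x_-)}{h_i}\,,\qquad\EE\big[(1+\tfrac12s_i\xi_i)u(\xi_i)\big]=\frac{u(x_+)+u(x_-)}2\,.
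\]
For smooth $u$, the trapezoidal rule applied to $u'$ therefore gives
\begin{equation}\label{eq:ibp}
\EE[\xi_iu(\xi_i)]=\EE\big[(1+\tfrac12s_i\xi_i)u'(\xi_i)\big]-\int_{x_-}^{x_+}\frac{(x_+-x)(x-x_-)}{2h_i}\,u'''(x)\,\dint x\,.
\end{equation}
The weight in the integral has total mass $h_i^2/12$. For forms $Q,R$ of order $q$ define
\[
\Gamma(Q,R)=\frac1q\sum_i(1+\tfrac12s_i\xi_i)\,\partial_iQ(\xi)\,\partial_iR(\xi)\,,\qquad
V(Q)=\EE\Big[\big(\Gamma(Q,Q)-\EE[Q(\xi)^2]-2Q(\xi)\big)^2\Big]\,.
\]
The next lemma is the two-point counterpart of \cite[Lemma 5.3]{DP}.

\begin{lemma}\label{lem:spectral}
Every form $Q$ of order $q$ satisfies
\begin{equation}\label{eq:spectral}
3V(Q)\le\Delta(Q(\xi))+\frac1{2q}\sum_i(4+s_i^2)\,\EE[\partial_iQ(\xi)^4]\,.
\end{equation}
Consequently, $\Delta(Q(\bX))\ge0$ whenever $b_i\ge(4+s_i^2)/(2q)$ for all $i$.
\end{lemma}

\begin{proof}
Write $Z=Q(\xi)=A_i+B_i\xi_i$ with $B_i=\partial_iQ(\xi)$. By homogeneity, $qZ=\sum_iB_i\xi_i$. The monomials $\xi^T$ form an orthonormal basis of the functions of $\xi$. Let $J_p$ be the projection onto the span of those with $|T|=p$. Then $\sum_ppJ_p=\sum_i(\mathrm{Id}-\EE_i)$, where $\EE_i$ integrates out $\xi_i$. From $\xi_i^2=1+s_i\xi_i$ we get
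\[
2ZB_i\xi_i-(\mathrm{Id}-\EE_i)Z^2=2ZB_i\xi_i-(2A_iB_i+s_iB_i^2)\xi_i=(2+s_i\xi_i)B_i^2\,.
\]
Sum over $i$ and divide by $2q$. Since $Z^2$ has degree at most $2q$, this gives
\begin{equation}\label{eq:Gamma}
\Gamma(Q,Q)=\sum_{p=0}^{2q}\theta_pJ_pZ^2\,,\qquad\theta_p=1-\frac p{2q}\in[0,1]\,.
\end{equation}
Next, \eqref{eq:ibp} with $u(x)=(A_i+B_ix)^3$ shows that
\[
\EE[Z^4]=\frac1q\sum_i\EE[B_i\xi_iZ^3]=3\,\EE[\Gamma(Q,Q)Z^2]-\frac1{2q}\sum_ih_i^2\,\EE[B_i^4]\,.
\]
Insert \eqref{eq:Gamma} and use $\EE[Z^3]=\EE[Z\,J_qZ^2]$. The right-hand side of \eqref{eq:spectral} then equals
\[
\frac32\,\EE[(J_qZ^2-4Z)^2]+3\sum_{p\ne0,q}\theta_p\,\EE[(J_pZ^2)^2]\,.
\]
On the other hand, \eqref{eq:Gamma} gives
\[
V(Q)=\frac14\,\EE[(J_qZ^2-4Z)^2]+\sum_{p\ne0,q}\theta_p^2\,\EE[(J_pZ^2)^2]\,.
\]
This proves \eqref{eq:spectral}. The last assertion follows because $\Delta(Q(\bX))\ge\Delta(Z)+\sum_ib_i\,\EE[B_i^4]$ by Lemma \ref{lem:expansion}(a).
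\end{proof}

Put $D(Q)=\Delta(Q(\bX))+\Lambda(Q)$. Since $4+s_i^2\le m_i+3$, inequality \eqref{eq:spectral} and Lemma \ref{lem:expansion}(a) give
\begin{equation}\label{eq:D}
3V(Q)+\tfrac12\Lambda(Q)\le D(Q)\,.
\end{equation}

\begin{proposition}\label{prop:cf}
Let $Q_1,\dots,Q_d$ be forms of order $q$, let $F_j=Q_j(\bX)$ have variance $2\nu_j$, and put
\[
\delta=\sum_jD(Q_j)+\sum_{j<k}\big(D(Q_j+Q_k)+\EE[F_jF_k]^2\big)\,.
\]
There is a constant $C_d$, depending only on $d$, such that for all $\lambda\in[-1,1]^d$ and $t\in\RR$,
\[
\Big|\EE\big[e^{\ii t\sum_j\lambda_jF_j}\big]-\prod_j\psi_{\nu_j}(\lambda_jt)\Big|\le C_d\big(t^2\delta^{1/2}+t^4\delta\big)\,.
\]
\end{proposition}

\begin{proof}
All implied constants depend only on $d$. Put $R=\sum_j\lambda_jQ_j$ and $\chi(t)=\EE[e^{\ii tR(\xi)}]$. As $\Lambda^{1/4}$ is a seminorm, \eqref{eq:D} gives $\Lambda(R)=O(\delta)$.

Replace the $X_i$ by the $\xi_i$ one at a time. Three moments agree and $\EE[\xi_i^4]\le m_i$. By Taylor's formula, step $i$ changes the characteristic function by at most $t^4m_i/12$ times the fourth moment of $\partial_iR$ in the mixed sequence. That moment is at most $\EE[\partial_iR(\bX)^4]$, by Lemma \ref{lem:expansion}(a). Hence $\EE[e^{\ii tR(\bX)}]=\chi(t)+O(t^4\delta)$.

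Let $u_j(t)=\EE[Q_j(\xi)e^{\ii tR(\xi)}]$. We use $qQ_j=\sum_ix_i\partial_iQ_j$, formula \eqref{eq:ibp} and H\"older's inequality to obtain
\[
\big|u_j(t)-\ii t\,\EE[\Gamma(Q_j,R)e^{\ii tR(\xi)}]\big|\le\frac{|t|^3}{12q}\sum_ih_i^2\,\EE\big[|\partial_iQ_j(\xi)|\,|\partial_iR(\xi)|^3\big]=O(|t|^3\delta)\,.
\]
By \eqref{eq:D}, the variable $\Gamma(Q_j,Q_j)-2\nu_j-2Q_j(\xi)$ has $L^2$-norm $O(\delta^{1/2})$. The same bound for $Q_j+Q_k$ and polarization show that $\Gamma(Q_j,Q_k)$ has $L^2$-norm $O(\delta^{1/2})$ for $j\ne k$. Therefore
\[
(1-2\ii\lambda_jt)\,u_j(t)=2\ii\nu_j\lambda_jt\,\chi(t)+O(|t|\delta^{1/2}+|t|^3\delta)\,.
\]
Let $\psi(t)=\prod_j\psi_{\nu_j}(\lambda_jt)$, so that $\psi'/\psi=-\sum_j2\nu_j\lambda_j^2t/(1-2\ii\lambda_jt)$. Since $\chi'=\ii\sum_j\lambda_ju_j$, we find that $\chi'-(\psi'/\psi)\chi=\omega$ with $\omega(t)=O(|t|\delta^{1/2}+|t|^3\delta)$. Hence
\[
\chi(t)-\psi(t)=\int_0^t\frac{\psi(t)}{\psi(v)}\,\omega(v)\,\dint v\,.
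\]
The claim follows because $|\psi(t)|$ is non-increasing in $|t|$.
\end{proof}

The passage to general kernels needs an approximation in $L^4(\PP)$. For Poisson measures one is given in \cite{Zh}, by conditioning on finitely many counts. The following argument works for every noise.

\begin{lemma}\label{lem:approx}
Let $I_q^\ph(f)\in W_q^\ph$. There are elementary kernels $g_k$ such that $N(g_k)\le N(f)$ and $I_q^\ph(g_k)\to I_q^\ph(f)$ in $L^4(\PP)$. If $f\ge0$, they can be chosen non-negative.
\end{lemma}

\begin{proof}
Divide $[0,k)$ into intervals of length $2^{-k}$. Let $O$ be the union of the cubes formed from $q$ distinct such intervals. Let $\Pi_kf$ equal the mean of $f$ on each of these cubes and vanish outside $O$. Then $\Pi_kf$ is elementary and $\Pi_kf\to f$ in $L^2(\mu^q)$. We claim that $I_q^\ph(\Pi_kf)$ is bounded in $L^4(\PP)$.

If $A$ is a union of some of the intervals, then $I_q^\ph(f\one_{A^q})$ is the conditional expectation of $I_q^\ph(f)$ given the restriction of $\ph$ to $A$. This is clear for elementary kernels and extends by density. Colour the intervals independently and uniformly with $q$ colours. For a set $C$ of colours, let $A_C$ be the union of the intervals with colour in $C$. Then $\sum_C(-1)^{q-|C|}\one_{A_C^q}$ is the indicator of those points of $[0,k)^q$ whose coordinates show all $q$ colours. Its mean over the colourings is $q!\,q^{-q}\one_O$. Hence
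\[
\|I_q^\ph(f\one_O)\|_{L^4(\PP)}\le\frac{(2q)^q}{q!}\,\|I_q^\ph(f)\|_{L^4(\PP)}\,.
\]
Now rotate each interval cyclically by an independent uniform amount, and apply the resulting map to all arguments of $f\one_O$. This does not change the law of the integral, and the mean of the rotated kernels is $\Pi_kf$. Balls of $L^4(\PP)$ are convex and closed in $L^2(\PP)$, so the claim follows.

Consequently $I_q^\ph(\Pi_kf)\to I_q^\ph(f)$ weakly in $L^4(\PP)$. By Mazur's lemma, suitable finite convex combinations $g_k$ of the kernels $\Pi_jf$ give strong convergence. They are elementary, and non-negative if $f$ is. Finally, $N^{1/2}$ is a maximum of mixed $L^4(L^2)$-norms. It is therefore not increased by multiplication with $\one_O$, by the rotations or by averaging.
\end{proof}

\begin{lemma}\label{lem:gauss}
There is a constant $C$, depending on $q$ and $\ph$, such that for $I_q^\ph(f)\in W_q^\ph$,
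\[
\big|\Delta(I_q^\ph(f))-\Delta(I_q^G(f))\big|\le C\,N(f)\big(N(f)+\|f\|+\|f\|^2\big)\,.
\]
\end{lemma}

\begin{proof}
Moments of Gaussian integrals depend continuously on the kernel in $L^2(\mu^q)$. So by Lemma \ref{lem:approx} we may assume that $f$ is elementary. For $n\in\{3,4\}$, the moment--cumulant formula expresses $\EE[I_q^\ph(f)^n]$ as a sum over partitions of the arguments of $f^{\otimes n}$. The blocks have at least two elements and contain at most one argument of each factor. The arguments in each block $\beta$ are identified and integrated out, with weight $\gamma_{|\beta|}$. The partitions into pairs give $\EE[I_q^G(f)^n]$.

Consider any other partition, and group the first two factors. For $n=3$ the integral is the scalar product of $f$ with some $f\star_r^\ell f$, where $\ell<r$. For $n=4$ it is the scalar product of $f\star_r^\ell f$ with $f\star_{r'}^{\ell'}f$, up to a permutation of arguments. A block with at least three elements forces $\ell<r$ or $\ell'<r'$. Now apply \eqref{eq:contr}.
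\end{proof}

\subsection{The critical constant}

For $s\in\RR$ and $r\ge1$, let $\bX^{s,r}$ be a standardized sequence with $s_i=s$ and $m_i=3+rs^2$. Thus $b_i=2+(r-1)s^2$.

\begin{definition}
Let $\rho_q$ be the smallest $r\ge1$ such that $\Delta(Q(\bX^{s,r}))\ge0$ for all $s\in\RR$ and all forms $Q$ of order $q$.
\end{definition}

By Lemma \ref{lem:expansion}(a), $\Delta(Q(\bX^{s,r}))$ is continuous and non-decreasing in $r$. By Lemma \ref{lem:spectral} it is non-negative at $r=1+1/(2q)$. So the numbers $r$ in the definition form an interval $[\rho_q,\infty)$, and $\rho_q\le1+1/(2q)$. The next lemma completes the proof of \eqref{eq:window}.

\begin{lemma}
One has $\rho_q\ge(3/2)^{1/q}$, with equality for $q=2$.
\end{lemma}

\begin{proof}
For $Q(x)=ax_1\cdots x_q$ we have
\[
\Delta(Q(\bX^{s,r}))=a^2\big(((3+rs^2)^q-3)\,a^2-12s^qa+24\big)\,.
\]
This is negative for some $a$ when $(3+rs^2)^q-3<\frac32s^{2q}$. If $r^q<3/2$, that is the case for large $s$.

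Now let $F=\sum_{i,j}f_{ij}X_iX_j$, where $\bX=\bX^{s,r}$ and $f$ is a symmetric matrix with zero diagonal. Let $g$ be the matrix square of $f$. The moment--cumulant formula gives
\begin{equation}\label{eq:quadratic}
\begin{split}
\kappa_2(F)&=2\sum_{i,j}f_{ij}^2\,,\qquad\kappa_3(F)=8\sum_{i,j}f_{ij}g_{ij}+4s^2\sum_{i,j}f_{ij}^3\,,\\
\kappa_4(F)&=48\sum_{i,j}g_{ij}^2+96s^2\sum_{i,j}f_{ij}^2g_{ij}+48k\sum_ig_{ii}^2+8k^2\sum_{i,j}f_{ij}^4\,,
\end{split}
\end{equation}
where $k=\kappa_4(X_1)$. Here $k=rs^2$, so completing a square yields
\[
\Delta(F)=48\sum_{i,j}\big(g_{ij}-f_{ij}+\tfrac12s^2f_{ij}^2\big)^2+48s^2\Big(\sum_{i,j}f_{ij}^2g_{ij}+r\sum_ig_{ii}^2\Big)+(8r^2-12)s^4\sum_{i,j}f_{ij}^4\,.
\]
Since $|g_{ij}|\le(g_{ii}+g_{jj})/2$ and $\sum_jf_{ij}^2=g_{ii}$, the middle term is non-negative. The last term is non-negative if $r^2\ge3/2$.
\end{proof}

For non-negative coefficients, the monomial is the only obstruction in every order.

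\begin{lemma}\label{lem:sign}
Let $Q$ be a form of order $q$ with non-negative coefficients. If $r^q\ge3/2$, then $\Delta(Q(\bX^{s,r}))\ge0$ for all $s\in\RR$.
\end{lemma}

\begin{proof}
Let $F=Q(\bX^{s,r})$, $Z=Q(\xi)$ and $m=3+rs^2$. It suffices to show that
\begin{equation}\label{eq:signgoal}
\kappa_4(F)-\tfrac32\,\EE[(J_qZ^2)^2]\ge0\,,
\end{equation}
because then $\Delta(F)\ge\frac32\EE[(J_qZ^2-4Z)^2]$. We expand both terms as sums of multiples of $a_{S_1}a_{S_2}a_{S_3}a_{S_4}$. A quadruple contributes only if no index lies in exactly one of its sets. Let $n$, $t$ and $u$ count the indices that lie in two, three and four sets. Then $2n+3t+4u=4q$, so $t$ is even.

There are three ways to split $\{1,2,3,4\}$ into two pairs. Let $e$ be the number of splittings in which each pair consists of equal sets. The coefficient in $\kappa_4(F)$ is $s^tm^u-e$. Note that $e=3$ if $u=q$, that $e\le1$ otherwise, and that $e\ge1$ implies $t=0$.

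Next, $\EE[(J_qZ^2)^2]$ is the coefficient of $z^q$ in $\EE[Z^2\,T_zZ^2]$, where $T_z=\sum_pz^pJ_p$ acts on each coordinate separately. The expectation $\EE[\xi^{S_1}\xi^{S_2}\,T_z(\xi^{S_3}\xi^{S_4})]$ is a product over indices. An index in two sets contributes $z$ if the splitting separates these sets, and $1$ if not. An index in three sets contributes $zs$, and one in four sets contributes $1+zs^2$. Let $n_k$ be the number of separated double indices for the $k$th splitting, and put $j_k=q-t-n_k$. Since $n_1+n_2+n_3=2n$, we have $j_1+j_2+j_3=4u-q$. After averaging over the splittings, the coefficient in \eqref{eq:signgoal} is $s^t\beta-e$, where
\[
\beta=m^u-\frac12\sum_{k=1}^3\binom u{j_k}s^{2j_k}
\]
and terms with $j_k\notin\{0,\dots,u\}$ are zero. It remains to show that $\beta\ge e$.

If $u=q$, then $\beta=m^q-\frac32s^{2q}\ge3$. If $u<q$, at most two of the $j_k$ equal $u$. For $1\le u<q$ this gives $\beta\ge(3+s^2)^u-(\frac32+s^2)^u\ge1$. For $u=0$ it gives $\beta\ge0$. Finally, if $u=0$ and $e=1$, then the $j_k$ are $q,-q,-q$, so $\beta=1$.
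\end{proof}

\subsection{Above the critical constant}

Let $q\ge2$ and $\rho=\rho(\ph)>\rho_q$. Let $f$ be elementary and write $F=I_q^\ph(f)=Q(\bX)$ as in \eqref{eq:cells}. We claim that on every sufficiently fine grid,
\begin{equation}\label{eq:key}
0\le\Lambda(Q)\le C\,\Delta(F)\,,
\end{equation}
where $C$ depends only on $q$ and $\rho$. By Lemma \ref{lem:expansion}(b), it is enough to find a suitable $\bX'$ with $\Delta(Q(\bX'))\ge0$.

If $\gamma_3\ne0$, then $\bX$ has the moments of $\bX^{s,\rho}$, and $s^2\ge1$ on a fine grid. Take $\bX'=\bX^{s,\rho_q}$. Then $\Delta(Q(\bX'))\ge0$ by the definition of $\rho_q$, and
\[
b_i-b_i'=(\rho-\rho_q)s^2\ge\frac{\rho-\rho_q}{6+\rho}\,(m_i+3)\,.
\]
If $\gamma_3=0$, take $b_i'=1\ge2/q$. Then $\Delta(Q(\bX'))\ge0$ by Lemma \ref{lem:spectral}, and $b_i-b_i'=m_i-2\ge(m_i+3)/6$. This proves \eqref{eq:key}.

For elementary kernels, \eqref{eq:key} shows that $\Delta\ge0$. It also shows that Proposition \ref{prop:cf} holds, with a constant depending on $d$, $q$ and $\rho$, when $\delta$ is replaced by
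\begin{equation}\label{eq:deltaprime}
\delta'=\sum_j\Delta(F_j)+\sum_{j<k}\big(\Delta(F_j+F_k)+\EE[F_jF_k]^2\big)\,.
\end{equation}
These inequalities no longer refer to a grid, and they are preserved under limits in $L^4(\PP)$. By Lemma \ref{lem:approx} they hold for all $F_1,\dots,F_d\in W_q^\ph$.

\begin{proof}[Proof of Theorem \ref{thm:main}{\rm(a)}]
The case $d=1$ of the above is \eqref{eq:rate}. So (ii) implies convergence in distribution to $Y$. It also implies that the fourth moments are bounded, because $|\EE[F_n^3]|\le\EE[F_n^4]^{3/4}$. Hence $\EE[F_n^3]\to\EE[Y^3]$, and then $\EE[F_n^4]\to\EE[Y^4]$ by \eqref{eq:mom}. This gives the uniform integrability in (i). The implication from (i) to (ii) is immediate.

Next we show that $N(f)^2\le C\Delta(I_q^\ph(f))$, with $C$ depending on $q$ and $\ph$. Let $f$ be elementary. By Lemma \ref{lem:expansion}(a) and Jensen's inequality,
\[
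\Lambda(Q)\ge\sum_{T\ne\emptyset}b^T\,\EE[\partial_TQ(\xi)^4]\ge\sum_{T\ne\emptyset}b^T\Big(\sum_{S\supset T}a_S^2\Big)^2\,.
\]
Here $b_i\ge(\gamma_4-\gamma_3^2)/\e$, and $\gamma_4>\gamma_3^2$ because $\ph$ is not Gaussian and $\rho>1$. By \eqref{eq:cells}, for $1\le j\le q$,
\[
\|f\star_q^{q-j}f\|^2=\frac{j!\,((q-j)!)^2}{(q!)^4}\,\e^{-j}\sum_{|T|=j}\Big(\sum_{S\supset T}a_S^2\Big)^2\,.
\]
With \eqref{eq:key} this proves the bound for elementary kernels. Lemma \ref{lem:approx} and Fatou's lemma extend it to $W_q^\ph$.

Thus (ii) implies $N(f_n)\to0$, and then $\Delta(I_q^G(f_n))\to0$ by Lemma \ref{lem:gauss}. A Gaussian integral of odd order has $\kappa_3=0$ and $\kappa_4\ge0$, so $\Delta\ge24\kappa_2$. Hence $q$ is even, and Theorem \ref{thm:NP} gives (iii). Conversely, (iii) implies $\Delta(I_q^G(f_n))\to0$ by Theorem \ref{thm:NP}, and then (ii) by Lemma \ref{lem:gauss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wishart}]
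Let $A=\sum_j\lambda_jv_jv_j^{\mathsf T}$ be a symmetric matrix, with orthonormal $v_j$ and $|\lambda_j|\le1$. The variables $v_j^{\mathsf T}\mathbf Yv_j$ are independent with law $\overline\Gamma_\nu$, and the sum of two of them has law $\overline\Gamma_{2\nu}$. So the quantity \eqref{eq:deltaprime} vanishes for them. By the convergence of moments, it tends to zero for $F_j=v_j^{\mathsf T}\mathbf F_nv_j$. Hence $\operatorname{tr}(A\mathbf F_n)=\sum_j\lambda_jF_j$ converges in distribution to $\operatorname{tr}(A\mathbf Y)$. The Cram\'er--Wold device completes the proof.
\end{proof}

\subsection{Below the critical constant}

We use sums of rare monomials. For Poisson measures they appear in \cite{MZ} as rainbow kernels. For $a\ne0$ and $t>0$ put
\[
S_n(a,t)=a\sum_{j=1}^n\prod_{k=1}^q\ph(B_{j,k})\,,
\]
where the $B_{j,k}$ are disjoint intervals of length $\e=(t/n)^{1/q}$. Call a sequence \emph{regular} if it converges in distribution and has uniformly integrable fourth powers. We use the same symbols $\kappa_j$ for the cumulants of its limit. Independent sums of regular sequences are regular.

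\begin{lemma}\label{lem:sparse}
The sequence $S_n(a,t)$ is regular, with $\kappa_j=ta^j\gamma_j^q$ for $j\in\{2,3,4\}$.
\end{lemma}

\begin{proof}
Consider an array of row-wise independent centred variables $\zeta_{n,j}$ whose variances are uniformly small and have bounded row sums. By Kolmogorov's criterion \cite[Section 28]{Bil}, the sums $\sum_j\zeta_{n,j}$ converge to the infinitely divisible law with canonical measure $K'$ if and only if $\sum_jx^2\,\PP(\zeta_{n,j}\in\dint x)\to K'$ vaguely.

Applied to the increments of $\ph$, this shows that the probability measures $\e^{-1}x^2\,\PP(\ph([0,\e))\in\dint x)$ converge weakly to $K$ as $\e\to0$. For the summands of $S_n(a,t)$, the corresponding measures therefore converge to $ta^2$ times the law of $aR_1\cdots R_q$, where the $R_k$ are independent with law $K$. So $S_n(a,t)$ converges to a law with the stated cumulants. Moreover $\kappa_2(S_n(a,t))=ta^2$ and
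\[
\kappa_4(S_n(a,t))=na^4\big((\gamma_4\e+3\e^2)^q-3\e^{2q}\big)\longrightarrow ta^4\gamma_4^q\,.
\]
Thus the fourth moments converge to that of the limit, which gives uniform integrability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}{\rm(b)}]
Here $\rho=\rho(\ph)$ is finite, so $\gamma_3\ne0$ and $\gamma_4>0$. All kernels below have bounded support. Independent sums can therefore be realized in $W_q^\ph$ by shifting the kernels.

It suffices to find a regular sequence with
\begin{equation}\label{eq:target}
\kappa_2<2\nu\,,\qquad\kappa_3=8\nu\,,\qquad\kappa_4=48\nu\,.
\end{equation}
Indeed, add an independent sum of $n$ independent products of $q$ unit increments, normalized to have variance $2\nu-\kappa_2$. By the central limit theorem this sum is regular with a Gaussian limit. The total is regular, and its limit has the first four moments of $Y$. That limit has a non-degenerate Gaussian convolution factor, so unlike $Y$ it is not bounded from below.

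If $\rho^q<3/2$, take $S_n(a,t)$ with $a=6/(\rho\gamma_3)^q$ and $ta^2=\frac43\rho^q\nu$. By Lemma \ref{lem:sparse} it satisfies \eqref{eq:target}, for any $\nu>0$.

Now assume only that $\rho<\rho_q$. Then $\Delta(Q(\bX^{s,\rho}))<0$ for some $s$ and $Q$, and $s\ne0$ by Lemma \ref{lem:spectral}. For disjoint intervals $B_i$ of length $\e=\gamma_3^2/s^2$ and a suitable sign, the variables $\pm\e^{-1/2}\ph(B_i)$ have the moments of $\bX^{s,\rho}$. So there is $H\in W_q^\ph$ with $\Delta(H)<0$.

We have $\kappa_4(H)\ge0$. Indeed, by Lemma \ref{lem:expansion}(a), $\kappa_4(H)$ is at least $\kappa_4(Q(\bX^{s,1}))$. This is the fourth cumulant of a Poisson integral with a bounded kernel of bounded support, which is non-negative by \cite[Theorem 1.3]{DP}. It follows that
\[
12\kappa_3(H)>\kappa_4(H)+24\kappa_2(H)\ge2\sqrt{24\kappa_2(H)\kappa_4(H)}\,.
\]
Thus $\kappa_3(H)>0$ and $\kappa_2(H)\kappa_4(H)<\frac32\kappa_3(H)^2$. After rescaling $H$, we may assume that
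\[
4\kappa_2(H)<\kappa_3(H)\qquad\text{and}\qquad\kappa_4(H)<6\kappa_3(H)\,.
\]
Let $H'$ be the sum of $\lfloor8\nu/\kappa_3(H)\rfloor$ independent copies of $H$, multiplied by the factor that makes $\kappa_3(H')=8\nu$. This factor tends to one as $\nu\to\infty$. So for large $\nu$ we have $\kappa_2(H')<2\nu$ and $\kappa_4(H')<48\nu$. Finally, add independent copies of $S_n(a,t)$ and $S_n(-a,t)$, where $2ta^4\gamma_4^q=48\nu-\kappa_4(H')$. This leaves the third cumulant unchanged. The added variance $2ta^2$ tends to zero as $a\to\infty$, so \eqref{eq:target} holds for large $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sign}]
Let $\rho(\ph)^q>3/2$. By Lemma \ref{lem:sign}, the proof of \eqref{eq:key} applies to non-negative elementary kernels, with $(3/2)^{1/q}$ in place of $\rho_q$. Lemma \ref{lem:approx} preserves non-negativity, so the proof of Theorem \ref{thm:main}(a) goes through. If $\rho(\ph)^q<3/2$, the coefficient $a=6/(\rho\gamma_3)^q$ above is positive because $q$ is even. The counterexample built from it has non-negative kernels.
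\end{proof}

\end{document}
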